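# A Secant Argument for Production-Transportation Problems with Concave Production Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kuno and Utsunomiya studied a production-transportation problem with a head factory of integral capacity $b$, $m$ regional factories, $n$ warehouses with integral demands, linear transportation costs and concave production costs. They showed that it can be solved in $O(mnb)$ arithmetic operations. We give a simpler proof. Once the production costs are replaced by suitable secants, one application of the greedy rule for the continuous knapsack problem yields all the structure that the dynamic program needs. The same argument solves the version without the capacity constraint in $O(n\log n)$ operations, given oracles for the production costs.

**Key words:** Concave minimization, production-transportation problem, continuous knapsack problem, greedy rule, dynamic programming.

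## 1. Introduction

This paper concerns the following planning problem. A firm's $n$ warehouses are divided among $m$ regions. Each warehouse has an integral demand, which can be met from the factory of its own region, from a head factory serving all regions, or partly from each. Transportation costs are linear and production costs are concave. The firm wants the cheapest way to meet all demands. Kuno and Utsunomiya [3] treated two versions:

(P1): The head factory produces free of charge, up to an integral capacity $b$.

(P2): The head factory has a concave production cost and no capacity limit.

Their main result [3, Theorem 3.4] is that (P1) can be solved with $O(mnb)$ arithmetic operations and $O(nb)$ evaluations of each production cost. For (P2) they obtain the same bounds with the total demand $d$ in place of $b$. Earlier, Tuy *et al.* [11] had given a strongly polynomial algorithm for a case with two factories.

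The algorithm of [3] is a short dynamic program, and most of the work lies in justifying it. The proof there solves a parametric transportation problem in each region and shows that the resulting cost is piecewise concave. It then takes a minimizer by continuity, moves all but one of its components to break points by pairwise exchanges, and rounds the last component. When every region has a single warehouse, there is a well-known shortcut: some vertex is optimal, and at a vertex at most one warehouse is split between factories (see [2, 6, 10]). With larger regions, one must also show that the same solution serves each region in a fixed order, since the running time depends on this.

We obtain the order, the single split, integrality and the existence of an optimum in one step. Each production cost is replaced by its secant through two consecutive integers, and the resulting linear problem is solved greedily. The greedy rule is already used in [3], once for each region. We use it once for the whole problem, and the other steps listed above are then unnecessary.

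Linearizing a concave cost is an old idea. Magnanti and Stratila [4] use tangents for separable concave costs, and Onn [7] combines linearization with the greedy rule on matroids. Shen *et al.* [8] show that a sorted prefix is optimal in a selection problem with one concave term. The dynamic program below is, up to the order of its stages, that of [3]. Our contribution is the shorter route to its correctness.

Section 2 reduces (P1) and (P2) together to a finite master problem. Section 3 solves that problem and so completes the proof of the theorem of [3]. Section 4, which the proof does not need, improves the bounds for both problems.

## 2. Reduction to a Finite Problem

Let $V_0=\{1,\dots,n\}$ be partitioned into regions $V_1,\dots,V_m$. An empty region contributes only a constant, so we assume there is none. Warehouse $j$ has a positive integral demand $d_j$. Put $a_i=\sum_{j\in V_i}d_j$ for $i=0,\dots,m$, and $d=a_0$. We study

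$$
(\mathrm P)\quad\left|\begin{array}{ll}
\text{minimize} & \displaystyle\sum_{i=0}^m\Big[\sum_{j\in V_i}c_{ij}x_{ij}+f_i\Big(\sum_{j\in V_i}x_{ij}\Big)\Big]\\[2mm]
\text{subject to} & \displaystyle\sum_{j\in V_0}x_{0j}\le b,\\[2mm]
& x_{0j}+x_{ij}=d_j,\quad x_{0j}\ge0,\quad x_{ij}\ge0,\qquad j\in V_i,\ i=1,\dots,m.
\end{array}\right.
$$

The variables and the $c_{ij}$ are real, and each $f_i:[0,a_i]\to\mathbb R$ is concave. Neither monotonicity nor continuity at the end points is assumed. The capacity $b$ is a positive integer, and we may suppose $b\le d$. Problem (P1) is the case $f_0=0$, and (P2) is the case $b=d$.

Write $x_j=x_{0j}$ and eliminate $x_{ij}=d_j-x_j$. For $i\ge1$, let $c_j=c_{0j}-c_{ij}$ for $j\in V_i$, and let $\varphi_i(y)=f_i(a_i-y)$. Also let $\varphi_0=f_0$, and put $s_i(\mathbf x)=\sum_{j\in V_i}x_j$ for all $i$. Every $\varphi_i$ is concave on $[0,a_i]$. Up to an additive constant, (P) asks for the minimum of

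$$
C(\mathbf x)=\sum_{j=1}^n c_jx_j+\sum_{i=0}^m\varphi_i(s_i(\mathbf x)) \tag{2.1}
$$

over $X=\{\mathbf x \mid 0\le x_j\le d_j\ \text{for all } j,\ s_0(\mathbf x)\le b\}$.

### 2.1. The Master Problem

To *fill* a list of warehouses with $y$ units is to go through the list and set each $x_j$ to the smaller of $d_j$ and the amount still left.

List each region in increasing order of $c_j$, breaking ties by index. For $i=1,\dots,m$, define:

- $B_i=\{0,1,\dots,\min(a_i,b)\}$;
- $A_i\subseteq B_i$, the set of those total demands of initial segments of $V_i$ that do not exceed $b$, including $0$;
- $h_i(y)=\varphi_i(y)+\sum_{j\in V_i}c_jx_j$ for $y\in B_i$, where the $x_j$ result from filling $V_i$ with $y$ units.

For $r=1,\dots,m$, let

$$
Y_r=\Big\{\mathbf y=(y_1,\dots,y_m)\ \Big|\ y_r\in B_r,\ \ y_i\in A_i\ (i\ne r),\ \ \sum_{i=1}^m y_i\le b\Big\}.
$$

The *master problem* is

$$
(\mathrm{MP})\quad\text{minimize}\ \ H(\mathbf y)=\sum_{i=1}^m h_i(y_i)+f_0\Big(\sum_{i=1}^m y_i\Big)\quad\text{over}\ \ Y=Y_1\cup\dots\cup Y_m .
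$$

For $\mathbf y\in Y$, filling each $V_i$ with $y_i$ units gives a point $\mathbf x(\mathbf y)\in X$ with $C(\mathbf x(\mathbf y))=H(\mathbf y)$. It remains to show that no point of $X$ is better than all of these.

### 2.2. Secants and the Greedy Rule

We recall Dantzig's rule [1] for minimizing $\sum_j w_jx_j$ over $X$. List the warehouses with $w_j<0$ in increasing order of $w_j$, breaking ties by index. Fill this list with the smaller of $b$ and its total demand, and give the other warehouses nothing. The resulting point $\mathbf x'$ is a minimizer.

For completeness, here is the verification. Let $\mu=-w_k$, where $k$ is the first listed warehouse that is not full, and let $\mu=0$ if there is none. Then $x'_j=d_j$ if $w_j+\mu<0$, and $x'_j=0$ if $w_j+\mu>0$. Moreover, $s_0(\mathbf x')=b$ if $\mu>0$. Hence every $\mathbf x\in X$ satisfies

$$
\sum_j w_j(x_j-x'_j)=\sum_j(w_j+\mu)(x_j-x'_j)+\mu\,(b-s_0(\mathbf x))\ge0 .
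$$

**LEMMA 2.1.** *For every $\mathbf x\in X$ there is a $\mathbf y\in Y$ with $H(\mathbf y)\le C(\mathbf x)$. If $b=d$, it can be chosen in $A_1\times\dots\times A_m$.*

*Proof.* For $i=0,\dots,m$, choose an integer $k_i$ with $s_i(\mathbf x)\in[k_i,k_i+1]\subseteq[0,a_i]$. Let $\ell_i$ be the affine function that agrees with $\varphi_i$ at $k_i$ and $k_i+1$, and let $\lambda_i$ be its slope. A concave function lies on or above a secant between the two points of contact, and on or below it elsewhere. Thus

$$
\ell_i(s_i(\mathbf x))\le\varphi_i(s_i(\mathbf x)),\qquad \varphi_i(t)\le\ell_i(t)\quad\text{for all integers } t\in[0,a_i]. \tag{2.2}
$$

Replace each $\varphi_i$ in (2.1) by $\ell_i$. This gives an affine function $L$, whose coefficients are $w_j=c_j+\lambda_i+\lambda_0$ for $j\in V_i$, $i\ge1$. Let $\mathbf x'$ be the greedy minimizer of $L$ over $X$. It is integral, so (2.2) gives

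$$
C(\mathbf x')\le L(\mathbf x')\le L(\mathbf x)\le C(\mathbf x). \tag{2.3}
$$

Since $w_j-c_j$ is constant on each region, the greedy list contains an initial segment of each region, in that region's own order. Hence $\mathbf x'$ fills $V_i$ with $y_i=s_i(\mathbf x')$ units. At most one warehouse has $0<x'_j<d_j$, so $y_i\in A_i$ for all regions but at most one. Therefore $\mathbf y\in Y$ and $H(\mathbf y)=C(\mathbf x')\le C(\mathbf x)$.

If $b=d$, every listed warehouse is full, and so $y_i\in A_i$ for all $i$. □

Since $Y$ is finite, (P) has an optimal solution, namely $\mathbf x(\mathbf y^*)$ for any solution $\mathbf y^*$ of (MP). The secants serve only in the proof and are never computed.

## 3. Solving the Master Problem

### 3.1. The Recursion and Its Cost

A *table* is a function $T:\{0,\dots,b\}\to\mathbb R\cup\{+\infty\}$. To *add region $i$* to $T$ is to replace $T$ by the table

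$$
t\ \longmapsto\ \min\{T(t-y)+h_i(y)\mid y\in A_i,\ y\le t\}, \tag{3.1}
$$

recording a minimizing $y$ for each $t$.

**ALGORITHM B.**

*Step 1.* Compute $A_i$ and the values of $h_i$ on $B_i$ for $i=1,\dots,m$. Compute $f_0(0),\dots,f_0(b)$.

*Step 2.* For each $r=1,\dots,m$:

1° Let $T=h_r$ on $B_r$ and $T=+\infty$ elsewhere, and add the regions $i\ne r$ one at a time.

2° Let $v_r=\min\{T(t)+f_0(t)\mid t=0,\dots,b\}$.

*Step 3.* Take the smallest $v_r$, trace the recorded choices back to a vector $\mathbf y^*$, and return $\mathbf x(\mathbf y^*)$. □

**THEOREM 3.1.** *Suppose that the demands and $b$ are positive integers and the $f_i$ are concave. Then Algorithm B solves (P) with $O(mnb)$ arithmetic operations and comparisons, and at most $b+1$ evaluations of each $f_i$.*

*Proof.* Fix $r$, and let $S$ be the set of regions added so far. By induction on $|S|$, formula (3.1) shows that $T(t)$ is the least value of $h_r(y_r)+\sum_{i\in S}h_i(y_i)$ subject to

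$$
y_r\in B_r,\qquad y_i\in A_i\ \ (i\in S),\qquad y_r+\sum_{i\in S}y_i=t .
$$

Hence $v_r$ is the minimum of $H$ over $Y_r$. So $\mathbf y^*$ solves (MP), and the output is optimal by Lemma 2.1.

In Step 1, fill $V_i$ one unit at a time up to $\min(a_i,b)$, keeping a running transportation cost. Whenever a new warehouse is needed, find it by scanning $V_i$. Each warehouse absorbs at least one unit, so at most $b$ scans are made. Thus Step 1 takes $O(nb)$ operations and at most $b+1$ evaluations of each $f_i$. No evaluations are needed later.

Since $|A_i|\le|V_i|+1$, adding region $i$ takes $O(|V_i|\,b)$ operations. Step 2 therefore takes $O(nb)$ operations for each $r$. Step 3 takes $O(nb)$ more. □

Taking $f_0=0$ gives the bounds of [3, Theorem 3.4] for (P1), with fewer evaluations. Taking $b=d$ gives the bounds of [3, Section 4] for (P2). Algorithm A of [3] searches the same sets $Y_r$, treating region $r$ last instead of first, so Lemma 2.1 justifies that search as well.

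**REMARK.** A remark in [3] allows the regional costs to be lower semi-continuous and only piecewise concave. Our argument covers this when the break points are integers. Each $\varphi_i$, $i\ge1$, is then concave on each closed piece. Let $N$ be the total number of pieces. Cut the warehouses into consecutive smaller ones, keeping their costs and order, so that every break point is the total demand of an initial segment. At most $n+N$ warehouses result.

Given $\mathbf x\in X$, refill each region in order with $s_i(\mathbf x)$ units, which does not increase $C$. Choose a piece $[p_i,q_i]$ containing $s_i(\mathbf x)$. Freeze the full warehouses before $p_i$ and the empty ones after $q_i$. The remaining problem has concave costs and integral capacity $b-\sum_ip_i\ge0$, so the proof of Lemma 2.1 applies to it. Restoring the frozen warehouses gives a point $\mathbf x(\mathbf y)$, $\mathbf y\in Y$, that is no worse than $\mathbf x$. Hence Algorithm B solves the cut instance, in time polynomial in $m$, $n$, $b$ and $N$. □

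### 3.2. Numerical Example

We trace Lemma 2.1 on the instance of [3, Section 3.2]. It has regions $\{1,2\}$, $\{3,4,5\}$, $\{6,7\}$, capacity $b=10$, and

$$
(d_j)=(2,5,6,3,2,7,4),\qquad (c_j)=(-1,-1,-2,0,2,-3,-1),
$$

$$
f_0=0,\qquad f_1(z)=2z^{0.8},\qquad f_2(z)=3z^{0.3},\qquad f_3(z)=5z^{0.2}.
$$

The costs quoted below include the constant $173$ omitted from (2.1). We have $A_1=\{0,2,7\}$, $A_2=\{0,6,9\}$ and $A_3=\{0,7\}$.

The point $\mathbf x=(1,0,4,0,0,5,0)$ splits three warehouses and costs $169.919$. With $(k_1,k_2,k_3)=(1,4,5)$, the secant slopes are $-1.138$, $-0.243$ and $-0.256$. Hence

$$
(w_j)=(-2.138,\,-2.138,\,-2.243,\,-0.243,\,1.757,\,-3.256,\,-1.256).
$$

The greedy rule gives 7 units to warehouse 6 and 3 units to warehouse 3. This yields $\mathbf y=(0,3,7)\in Y_2$, at cost $167.682$.

Algorithm B finds the minima $167.820$, $167.682$ and $168.636$ over $Y_1$, $Y_2$ and $Y_3$, in agreement with [3]. So this point happens to be optimal, although in general the lemma promises only that it is no worse than $\mathbf x$.

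## 4. Faster Methods for (P2) and (P1)

When $b=d$, Lemma 2.1 leaves no exceptional region. A second use of the secant then removes the dynamic program altogether. The procedure below is the standard one for the linear relaxation of the multiple-choice knapsack problem [9].

**THEOREM 4.1.** *Under the assumptions of Theorem 3.1, (P2) can be solved with $O(n\log n)$ arithmetic operations and comparisons, and at most $|V_i|+1$ evaluations of $f_i$ for $i=0,\dots,m$.*

*Proof.* Sort each region and compute $h_i$ on $A_i$ by running sums. Form the lower convex hull of the points $(y,h_i(y))$, $y\in A_i$. Sort the edges of all $m$ hulls together by increasing slope. There are at most $n$ of them.

Start from $\mathbf y=\mathbf 0$ and take the edges in this order. For an edge of hull $i$, move $y_i$ from its left end to its right end. This visits at most $n+1$ vectors. Each new value of $H$ costs $O(1)$ operations and one evaluation of $f_0$, so the work is within the stated bounds. We claim that the best vector visited solves (MP).

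By Lemma 2.1, (MP) has a solution $\mathbf y^*\in A_1\times\dots\times A_m$. Choose a secant $\ell$ of $f_0$, of slope $\lambda$, that satisfies (2.2) at $\sum_iy_i^*$. Put

$$
G(\mathbf y)=\sum_ih_i(y_i)+\ell\Big(\sum_iy_i\Big).
$$

Up to a constant, $G$ is the sum of the functions $h_i(y_i)+\lambda y_i$. Each of these is minimized over $A_i$ by traversing exactly the edges of hull $i$ with slope less than $-\lambda$. Over all $i$, these edges form an initial segment of the sorted list. Hence some visited vector $\mathbf y'$ minimizes $G$ over $A_1\times\dots\times A_m$. As in (2.3),

$$
H(\mathbf y')\le G(\mathbf y')\le G(\mathbf y^*)\le H(\mathbf y^*). \qquad\square
$$

### 4.1. Sharing Work in the Capacitated Case

The $m$ runs of Step 2 repeat much of one another's work. For regions with a single warehouse, a bound of $O(n^{3/2}b)$ is known (see [5] and the discussion in [2]). The folklore device of halving applies to regions of any size.

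**THEOREM 4.2.** *Under the assumptions of Theorem 3.1, (P) can be solved with $O(nb\log(m+1))$ arithmetic operations and comparisons, and at most $b+1$ evaluations of each $f_i$.*

*Proof.* For a nonempty set $R$ of regions, let $T_R(t)$ be the least value of $\sum_{i\in R}h_i(y_i)$ over those $y_i\in B_i$ that sum to $t$ and satisfy $y_i\in A_i$ with at most one exception. For $R=\{r\}$, this is the initial table of Step 2.

If $R$ is split into $R'$ and $R''$, one of the two parts contains no exception. So $T_R$ is the pointwise minimum of two tables: $T_{R'}$ with the regions of $R''$ added, and $T_{R''}$ with the regions of $R'$ added. Forming it takes $O(b\sum_{i\in R}|V_i|)$ operations.

Splitting as evenly as possible, we obtain $T_{\{1,\dots,m\}}$ in $\lceil\log_2m\rceil$ levels, each costing $O(nb)$. The minimum of $T_{\{1,\dots,m\}}(t)+f_0(t)$ is the optimal value of (MP). The initial tables and the recovery of a solution are handled as in Algorithm B. □

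## References

1. Dantzig, G.B., 'Discrete-variable extremum problems', *Operations Research* **5** (1957), 266–277.
2. Goldberg, N., M. Poss, and Y.N. Marmor, 'Robust extensible bin packing and a convex knapsack problem', arXiv:2510.23765 (version of 2026).
3. Kuno, T. and T. Utsunomiya, 'A decomposition algorithm for solving certain classes of production-transportation problems with concave production cost', *Journal of Global Optimization* **8** (1996), 67–80.
4. Magnanti, T.L. and D. Stratila, 'Separable concave optimization approximately equals piecewise-linear optimization', arXiv:1201.3148 (2012).
5. Malaguti, E., M. Monaci, P. Paronuzzi, and U. Pferschy, 'Integer optimization with penalized fractional values: the knapsack case', *European Journal of Operational Research* **273** (2019), 874–888.
6. Moré, J.J. and S.A. Vavasis, 'On the solution of concave knapsack problems', *Mathematical Programming* **49** (1991), 397–411.
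7. Onn, S., 'Convex matroid optimization', *SIAM Journal on Discrete Mathematics* **17** (2003), 249–253.
8. Shen, Z.-J.M., C. Coullard, and M.S. Daskin, 'A joint location-inventory model', *Transportation Science* **37** (2003), 40–55.
9. Sinha, P. and A.A. Zoltners, 'The multiple-choice knapsack problem', *Operations Research* **27** (1979), 503–515.
10. Slavík, A. and V. Švígler, 'Optimal allocation in combat models with multiple battlefields', arXiv:2610.03336 (2026).
11. Tuy, H., N.D. Dan, and S. Ghannadan, 'Strongly polynomial time algorithms for certain concave minimization problems on networks', *Operations Research Letters* **14** (1993), 99–109.
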